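\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rsh}{R^{\mathrm{sh}}}

\begin{document}

\title{Differentially Private Bandits with Shuffled Actions:\\ The Price for Every Reward Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we characterize the regret of private stochastic bandits in the shuffled model of Hanna, Girgis, Fragouli and Diggavi, where each client sends one message to an untrusted server and a shuffler hides who played which action. We allow any class of mean rewards that stay away from the ends of the reward range. Let $L=\log(1/\delta)/\epsilon^2$. Our main result is a converse to privacy amplification by shuffling. Every $(\epsilon,\delta)$-private protocol can be simulated by randomized response whose squared biases sum to $O(n^2/L)$ in a batch of $n\ge\log(1/\delta)/\epsilon$ clients, and a budget of this order can be spent privately. Consequently, if the shuffler relays messages one at a time, the private minimax regret of every class is that of a non-private bandit with an observation budget, up to universal constants in the budget and the regret. For horizons $T\gg L$, any algorithm can then be made private at the cost of a factor $1+O(L/T)$. For linear bandits, with or without relaying, the minimax regret is $\tilde\Theta(d\sqrt T+d\min\{\sqrt{T/\epsilon},\sqrt L\})$, capped at $T$. Finally, we prove that the shuffled and central models are incomparable.
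\end{abstract}

\section{Introduction}\label{sec:intro}

In a stochastic bandit problem, a learner recommends one action to each of $T$ clients, observes their rewards, and tries to lose as little as possible against the best fixed action. The rewards are often sensitive, since they may record whether a patient responded to a treatment or a customer liked a product. Differential privacy (DP)~\cite{dmns} limits what can be learned about any one client. The basic question is how much regret this costs.

Hanna, Girgis, Fragouli and Diggavi~\cite{hanna} studied this question for linear bandits under three kinds of trust. In the {\bf central model}, the server sees raw rewards, and the adversary sees the action of each client. In the {\bf local model}, the server is the adversary, and each client must protect her own message. In the {\bf shuffled model}, the server is again the adversary, but a shuffler stands between it and the clients. Their shuffler is unusual in that it works in both directions. It deals the server's actions to the clients in a secret random order, and returns each message next to the action that produced it. With it they obtain regret $\tilde O(\sqrt T+1/\epsilon)$, as in the central model, so that privacy is almost free.

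Their analysis relies on linearity, and the lower bound they compare with was proved for the central model. This leaves three questions. For which bandit problems does such a shuffler make privacy free? What is the price when it does not? Does the shuffler really replace a trusted server?

We call a protocol \emph{batched} if the server receives the messages at the end of each batch, as in~\cite{hanna}. We call it \emph{relayed} if the server receives each message before its next query, as in the amplification theorems of~\cite{efmrtt,fmt}. Write $L=\log(1/\delta)/\epsilon^2$. We prove the following.

\noindent$\bullet$ {\bf Randomized response with a budget is universal.} A query of \emph{strength} $\gamma$ returns a random sign whose mean is $\gamma$ times the reward. Every private protocol, with arbitrary adaptively chosen randomizers, can be simulated by such queries with $\sum\gamma_t^2=O(n^2/L)$ in a batch of $n\ge\log(1/\delta)/\epsilon$ clients (Theorem~\ref{thm:converse}). In the other direction, strengths bounded away from one that obey a budget of this order are private, however they are chosen (Theorem~\ref{thm:privacy}).

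\noindent$\bullet$ For {\bf every reward class}, the minimax regret of relayed protocols is that of a non-private bandit with budget $\Theta(T^2/L)$ (Theorem~\ref{thm:general}). No dimension, covering number or logarithm separates the two bounds. For $T\gg L$, any algorithm can be made private while its regret on each instance grows by a factor of only $1+O(L/T)$. Batched protocols have a similar characterization for classes closed under scaling.

\noindent$\bullet$ For {\bf linear bandits}, we determine the minimax regret of both kinds of protocol up to powers of $\log T$. For $K$ arms and relayed protocols we determine it up to a constant (Theorem~\ref{thm:linear}). The factor $\sqrt{\log(1/\delta)}$ in~\cite{hanna} is necessary, and their $d^{3/2}$ can be replaced by $d$. Pure DP is not free: it multiplies the regret by $1/\sqrt\epsilon$.

\noindent$\bullet$ The {\bf shuffled and central models are incomparable} (Theorem~\ref{thm:separation}). On one class the shuffler is better by a factor $\tilde\Omega(1/\epsilon)$. On another the trusted server is better by a factor $\tilde\Omega(1/\sqrt\epsilon)$.

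Table~\ref{tab} collects the regret bounds.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Setting & Regret & Matching lower bound\\
\hline\hline
$K$ arms, ordinary shuffler~\cite{tkms} & $\tilde O(\sqrt{KT}+K\sqrt L)$ & --\\
Linear, batched, $T=O(L)$~\cite{hanna} & $\tilde O(d\sqrt T+d^{3/2}\sqrt L)$ & --\\
\hline\hline
Any class, relayed (Theorem~\ref{thm:general}) & $O\big(R(T,\Theta(T^2/L))+1\big)$ & up to constants\\
Any class, relayed, $T\gg L$ (Theorem~\ref{thm:general}) & $(1+O(L/T))\,R^*(T)$ & leading constant\\
Linear, batched (Theorem~\ref{thm:linear}) & $\tilde O(d\,\Phi)$ & up to powers of $\log T$\\
$K$ arms, relayed (Theorem~\ref{thm:linear}) & $O(\sqrt K\,\Phi)$ & up to constants\\
\hline
\end{tabular}
\caption{Earlier bounds with a shuffler (top) and the bounds proved here (bottom). $R^*(T)$ is the non-private minimax regret, $R(T,B)$ is its version with budget $B$, and $\Phi=\max\{\sqrt T,\min\{\sqrt{T/\epsilon},\sqrt L\}\}$.}\label{tab}
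\end{table}

{\bf Our Work vs.\ Related Work.}
Bandits with an ordinary shuffler have been studied for $K$ arms~\cite{tkms} and for linear and generalized linear contextual rewards~\cite{garcelon,cz,sarma}. With a trusted server, much is known about $K$ arms~\cite{ss,ab,azize}, and additive privacy costs have recently been obtained for linear contextual bandits~\cite{zhou}. The work~\cite{jdp} shows that hiding each client's arm can help a trusted learner with $K$ arms, and one half of our separation has the same cause. These results concern particular reward classes. The closest general theory is that of Chen and Rakhlin~\cite{cr} for the local model. Their upper and lower bounds use a decision-estimation coefficient at two radii, whose ratio depends on the size of the class. We instead simulate one model by another, so the class never enters.

For amplification by shuffling, the bounds of~\cite{efmrtt,fmt} allow adaptive randomizers with a common local privacy parameter. For classes closed under scaling, they already imply that relayed protocols lose only a constant factor when $T\gg L$. Theorem~\ref{thm:privacy} lets the local parameters be chosen adaptively as well. Its proof adapts the privacy blanket of~\cite{blanket} and the swapping argument of~\cite{efmrtt}. The converse results that we know of concern non-adaptive protocols with one fixed randomizer~\cite{csuzz,bc,blanket,ggkpv,tl}. We know of no earlier converse for adaptive protocols, and of no earlier regret lower bound for the shuffler of~\cite{hanna}.

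We borrow several other tools. Charging $\gamma^2$ for a query of strength $\gamma$ is the noisy oracle model of Ben-David and Blais~\cite{bb}, and it refines label-efficient bandits~\cite{moss}. Our converse combines a score argument, in the spirit of~\cite{cwz}, with group privacy for product distributions~\cite{kv}. The leading constant one comes from a Bernoulli factory~\cite{np}.

{\bf Paper organization.} Section~\ref{sec:model} defines the models. Sections~\ref{sec:privacy} and~\ref{sec:converse} give the two directions of the equivalence, and Section~\ref{sec:general} applies them to general classes. Section~\ref{sec:linear} treats linear bandits, and Section~\ref{sec:sep} compares with the central model. The appendices contain the full proofs.

\section{Notation and Problem Formulation}\label{sec:model}

Throughout, $T\ge2$, $1/T\le\epsilon\le1$ and $0\le\delta\le T^{-4}$. We set
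\[
\Lambda=\log(1/\delta),\qquad L=\Lambda/\epsilon^2,\qquad B(n)=\min\big\{n,\ \max\{\epsilon n,\ n^2/L\}\big\},
\]
with $\Lambda=L=\infty$ if $\delta=0$. The letters $c,C$ denote positive universal constants that may change between appearances. Action and message spaces are standard Borel, and all functions are measurable.

{\bf Stochastic bandits.} Client $u\in[T]$ holds a \emph{reward table} $x_u:\cA\to[-1,1]$ and plays one action.

\begin{assumption}\label{ass}
For the regret analysis, the tables are i.i.d.\ with an unknown distribution. Their mean function $f$ belongs to a known class $\cF$ of functions $\cA\to[-\frac12,\frac12]$.
\end{assumption}

If $a_t$ is the action of round $t$, the regret is $\E\sum_{t\le T}(\sup f-f(a_t))$. Minimax regrets take the worst case over all table distributions allowed by Assumption~\ref{ass}. Without privacy, the minimax regret is denoted $R^*(T)$. In the \emph{sign environment} with mean $f$, each client draws $U$ uniformly from $[0,1]$, and has $x(a)=1$ if $U\le(1+f(a))/2$ and $x(a)=-1$ otherwise.

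{\bf System Model.}\\
{\bf 1) Shuffled model.} The clients are divided into consecutive batches $I_1,I_2,\dots$ of fixed sizes $n_1,n_2,\dots$. The shuffler draws a secret permutation $\pi$ that is uniform within each batch. In round $t$, the server chooses an action $a_t$ and a randomizer $W_t$, that is, a Markov kernel from $[-1,1]$ to a message space. Client $\pi(t)$ plays $a_t$ and returns $y_t\sim W_t(\cdot\mid x_{\pi(t)}(a_t))$. In a relayed protocol, $(a_t,W_t)$ may depend on all earlier messages. Batched protocols are the special case in which it depends only on messages of earlier batches. The \emph{view} consists of the server's coins, its queries and all messages.\\
{\bf 2) Central model.} Client $t$ plays in round $t$, and the server observes $x_t(a_t)$. The \emph{view} is $(a_1,\dots,a_T)$.

{\bf Privacy Goal and Measures.} As in the privacy analysis of the shuffled model in~\cite{hanna}, a client's data is her table. Privacy must hold for arbitrary tables.

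\begin{definition}
A protocol is \emph{private}, or $(\epsilon,\delta)$-DP, if for any two lists of tables that differ in one client, the laws $P,P'$ of the view satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$.
\end{definition}

By averaging, the same inequality holds when the tables are independent and random and we change the distribution of one of them. Let $\Rsh(T)$ be the minimax regret of private relayed protocols, with any batch sizes.

\begin{remark}\label{rem:one}
For lower bounds on $\Rsh(T)$ we may assume a single batch of size $T$. Indeed, put all clients in a secret uniform order before running a given protocol. The result is a relayed protocol with one batch and the same regret. Its view is a mixture of views of the original protocol, so it is private. This argument also covers adaptively chosen batch sizes.
\end{remark}

{\bf Metered learners.} A query of \emph{strength} $\gamma\in[0,1]$ is the randomizer that maps a reward $r$ to a sign $y\in\{-1,1\}$ with mean $\gamma r$. This is randomized response, and it is $\log\frac{1+\gamma}{1-\gamma}$-locally private. A \emph{metered learner} uses only such queries. It chooses $(a_t,\gamma_t)$ and, under Assumption~\ref{ass}, receives a sign with conditional mean $\gamma_tf(a_t)$. Any budget on the strengths must hold for every sequence of answers.

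\begin{definition}
$R(T,B)$ is the minimax regret of metered learners with $\sum_{t\le T}\gamma_t^2\le B$. No privacy is required.
\end{definition}

For $B\ge T$ we have $R(T,B)=R^*(T)$, since strength one turns any environment into a sign environment with the same mean.

\section{Stochastic Bandits with Metered Randomized Response}\label{sec:privacy}

In this section we show that a metered learner with a small budget is private when it is run through the shuffler.

{\bf Main Idea.} If all strengths are at most $1-\eta$, every client answers with a fair coin with probability $\eta$. A given client is hidden among about $\eta n$ such answers. Her effect on the likelihood of the view is an average, over these rounds, of martingale increments of size at most $\gamma_t$. The average is controlled by $\sum\gamma_t^2$, even if the server chooses the strengths as it goes.

\begin{theorem}\label{thm:privacy}
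A metered learner is private in the shuffled model if each batch $I$, of size $n$, satisfies one of the following conditions.
\begin{enumerate}
\item[(i)] For some fixed $\eta\in(0,1)$: $\ n\ge 32\Lambda/(\eta\epsilon)$, all $\gamma_t\le1-\eta$, and $\sum_{t\in I}\gamma_t^2\le\eta n^2/(512L)$.
\item[(ii)] All $\gamma_t\le\frac12$, and $\sum_{t\in I}\gamma_t\le\epsilon n/9$.
\item[(iii)] At most $B(n)/512$ queries have strength $\frac12$, and the others have strength $0$.
\end{enumerate}
\end{theorem}

{\bf Proof Outline.} We compare with the run in which the client's table is zero. In case (i), a martingale bound keeps the likelihood ratio within $1\pm\epsilon/3$ with high probability. In case (ii), this holds always. Case (iii) reduces to one of the other two. See Appendix~\ref{app:privacy}. \hfill$\square$

\section{Stochastic Bandits with Arbitrary Randomizers}\label{sec:converse}

We now show that other randomizers cannot do better. We do not assume that they are locally private.

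For a randomizer $W$, let $\bar W=\frac12W(\cdot\mid1)+\frac12W(\cdot\mid-1)$ and $z=dW(\cdot\mid1)/d\bar W-1$. Then $|z|\le1$ and $\int z\,d\bar W=0$. A $\pm1$ reward with mean $\mu$ produces a message with law
\begin{equation}\label{eq:law}
(1+\mu z(y))\,\bar W(dy).
\end{equation}
Let $z_t$ be the value of this function for $W_t$ at the message $y_t$. Thus $z_t^2$ measures how informative the message turned out to be.

{\bf Main Idea.} Suppose that each client of a batch is given the all-ones table with probability $h$, and regard the log-likelihood of the view as a function of $h$. Its slope describes the effect of changing one client, so privacy keeps the slope within $O(\epsilon n)$. Group privacy lets us assert this at $h=0$ and at $h\approx\Lambda/(\epsilon n)$ \emph{for the same view}. Since each client sends one message, the log-likelihood is a sum of logarithms of affine functions of $h$. It is therefore concave, with curvature of order $\sum z_t^2$. {\bf A slope that moves by $O(\epsilon n)$ over an interval of length $\Lambda/(\epsilon n)$ forces the curvature to be $O(n^2/L)$.}

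\begin{lemma}\label{lem:info}
Run a private shuffled protocol in the sign environment of any $f:\cA\to[-\frac12,\frac12]$. For each batch $I$ of size $n$, with probability at least $1-3/T^2$,
\[
\sum_{t\in I}z_t^2\le648\,B(n).
\]
\end{lemma}

\begin{theorem}\label{thm:converse}
For every private shuffled protocol there is a metered learner with
\[
\sum_{t\in I_i}\gamma_t^2\le C\big(B(n_i)+\log T\big)\qquad\text{for every batch }i
\]
and the following property. In the sign environment of every $f:\cA\to[-\frac12,\frac12]$, the action sequences of the learner and the protocol are within total variation distance $4/T$.

If the protocol is batched, so is the learner. If in addition $\delta=0$, the learner also satisfies $\sum_{t\in I_i}\gamma_t\le3\epsilon n_i$.
\end{theorem}

{\bf Proof Outline.} We split each randomizer into two-point randomizers, and reproduce each of these exactly with one query. The strength of the query equals $|z_t|$ with constant probability, so Lemma~\ref{lem:info} bounds the budget. See Appendix~\ref{app:converse}. \hfill$\square$

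\begin{remark}\label{rem:match}
If $n\ge\Lambda/\epsilon$, then $n^2/L\ge\epsilon n\ge\Lambda\ge\log T$. The budget in Theorem~\ref{thm:converse} is then $O(n^2/L)$, as in Theorem~\ref{thm:privacy}(i). The budget for $\delta=0$ matches Theorem~\ref{thm:privacy}(ii).
\end{remark}

\section{Stochastic Bandits with a General Reward Class}\label{sec:general}

{\bf Main Idea.} One gap remains between the two directions. Theorem~\ref{thm:privacy} needs strengths at most $1-\eta$, while a metered learner may ask for strength one. We weaken every query by the factor $1-\eta$, and make up the loss by occasionally amplifying an answer. The learner then sees exactly the distribution it asked for, and the extra plays repeat actions that it chose itself.

\begin{lemma}[Amplifier, from~\cite{np}]\label{lem:amp}
There are a universal $\lambda_0>0$ and a procedure with the following property. Given i.i.d.\ signs with unknown mean $\mu\in[-\frac12,\frac12]$, it reads $N\ge1$ of them and outputs a sign with mean exactly $\frac32\mu$, and $\E e^{\lambda_0N}\le2$.
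\end{lemma}

{\bf Algorithm Pseudo-Code.} Algorithm~\ref{alg:wrap} runs on the server. Each client only sends one sign.

\begin{algorithm}[h]
\caption{Private version of a metered learner: relayed shuffled model}\label{alg:wrap}
\begin{algorithmic}[1]
\State Input: metered learner $\Alg$, parameter $\eta\in(0,\frac13]$, batch sizes $n_i$.
\State $\kappa\gets2\eta/(1-\eta)$.
\While{clients remain}
\State Receive a request $(a,\gamma)$ from $\Alg$.
\State With probability $1-\kappa$, let $y$ be the answer to one query $(a,(1-\eta)\gamma)$.
\State Otherwise, let $y$ be the output of the amplifier on repeated queries $(a,(1-\eta)\gamma)$.
\State Return $y$ to $\Alg$.
\EndWhile
\State Safeguard: if a query would raise the sum of squared strengths in batch $i$ above $\eta n_i^2/(512L)$, use a fixed action and strength $0$ from then on.
\end{algorithmic}
\end{algorithm}

{\bf Algorithm Performance.} The constants below do not depend on $\cA$ or $\cF$.

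\begin{theorem}\label{thm:general}
Let $\cF$ be any class as in Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] If $\eta\in(0,\frac13]$ and $T\ge C\Lambda/(\eta\epsilon)$, then
\[
R\Big(T,\frac{CT^2}{L}\Big)-4\ \le\ \Rsh(T)\ \le\ (1+C\eta)\,R\Big(T,\frac{c\eta T^2}{L}\Big)+1 .
\]
\item[(b)] Let $\Alg$ be any bandit algorithm for $\pm1$ rewards, and let all batches have size at least $n\ge1536L$. With $\eta=512L/n$, Algorithm~\ref{alg:wrap} is private. In every environment with mean $f\in\cF$, its regret is at most $1+CL/n$ times the regret of $\Alg$ in the sign environment of $f$. In particular, for $T\ge1536L$,
\[
R^*(T)\le\Rsh(T)\le(1+CL/T)\,R^*(T).
\]
\item[(c)] Suppose that $f/2\in\cF$ for every $f\in\cF$. Fix the batch sizes, with all $n_i\ge64\Lambda/\epsilon$ if $\delta>0$. Let $M_b$ be the minimax regret of batched metered learners with budgets $\sum_{t\in I_i}\gamma_t^2\le bn_i^2/L$ if $\delta>0$, or $\sum_{t\in I_i}\gamma_t\le b\epsilon n_i$ if $\delta=0$. The minimax regret of private batched protocols with these batch sizes lies between $M_C-4$ and $2M_c$.
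\end{enumerate}
\end{theorem}

{\bf Proof Outline.} The lower bounds follow from Theorem~\ref{thm:converse}. In Algorithm~\ref{alg:wrap}, each request uses $1+O(\eta)$ clients on average, and the safeguard is rarely triggered. In (c) we halve the strengths instead of amplifying. See Appendix~\ref{app:general}. \hfill$\square$

\begin{remark}
Part (b) needs only $O(L)$ clients to be available to the shuffler at a time. With a single batch, its additive cost is $O(L\,R^*(T)/T)$. For fixed $\epsilon$, polynomially small $\delta$ and $R^*(T)=\tilde O(\sqrt T)$, this cost tends to zero as $T$ grows.
\end{remark}

\begin{remark}
For relayed protocols with $T<C\Lambda/\epsilon$, which includes $\delta=0$, we do not have a characterization for general classes. The next section covers this range for linear and $K$-armed bandits.
\end{remark}

\section{Linear and $K$-Armed Bandits with Shuffled Actions}\label{sec:linear}

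Let $\cA$ lie in the unit ball of $\mathbb R^d$, and let $f(a)=\langle a,\theta_*\rangle$ with $\|\theta_*\|_2\le1$. The upper bounds of this section do not need $|f|\le\frac12$. Put
\[
\Phi=\frac{T}{\sqrt{B(T)}}=\max\Big\{\sqrt T,\ \min\big\{\sqrt{T/\epsilon},\sqrt L\big\}\Big\}.
\]

{\bf Main Idea.} We use the elimination scheme of~\cite{hanna} and~\cite[Ch.~22]{ls}, but listen to only $O(B(n))$ of the $n$ clients in a batch. We choose their actions by the Kiefer--Wolfowitz theorem~\cite[Thm.~21.1]{ls}. For a finite set in $\mathbb R^d$, it gives a distribution $\nu$ on at most $d(d+1)/2$ of its points such that $a^\top(\sum_b\nu(b)bb^\top)^{-1}a\le d$ for all $a$ in the set. Inverses are taken on the span of the set.

\begin{algorithm}[h]
\caption{Private linear bandits: batched shuffled model}\label{alg:lin}
\begin{algorithmic}[1]
\State Let $\cA_1\subseteq\cA$ be a $\frac1T$-net with at most $(3T)^d$ points.
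\For{batches $i=1,2,\dots$ of size $2^i$, the last one cut off at round $T$}
\State $q_i\gets\lfloor B(2^i)/1024\rfloor$.
\If{$q_i<d^2$ or the batch is the last one}
\State Play any action of $\cA_i$ at strength $0$, and set $\cA_{i+1}\gets\cA_i$.
\Else
\State Let $\nu_i$ be a Kiefer--Wolfowitz distribution for $\cA_i$.
\State Query each $a$ exactly $\lceil q_i\nu_i(a)\rceil$ times at strength $\frac12$. Call these rounds $J_i$.
\State In the other rounds of the batch, play any action of $\cA_i$ at strength $0$.
\State $V_i\gets\sum_{t\in J_i}a_ta_t^\top$, \ $\hat\theta_i\gets V_i^{-1}\sum_{t\in J_i}2y_ta_t$, \ $w_i\gets\sqrt{8d\log(2|\cA_1|T^2)/q_i}$.
\State $\cA_{i+1}\gets\{a\in\cA_i:\langle a,\hat\theta_i\rangle\ge\max_{b\in\cA_i}\langle b,\hat\theta_i\rangle-2w_i\}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

{\bf Algorithm Performance.} The next theorem includes the case $\delta=0$.

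\begin{theorem}\label{thm:linear}
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:lin} is private, and its regret is at most
\[
Cd\sqrt{\log T}\,\Big(\sqrt T+\min\big\{\sqrt{T/\epsilon},\ \sqrt L\log T\big\}\Big).
\]
\item[(b)] For $\cA=\{\pm1/\sqrt d\}^d$, every private shuffled protocol has regret at least $c\min\{T,d\Phi\}$ for some $\theta_*$ with $\|\theta_*\|_2\le\frac12$.
\item[(c)] For $K\ge2$ arms with arbitrary means in $[-\frac12,\frac12]$, we have $\Rsh(T)=\Theta(\min\{T,\sqrt K\,\Phi\})$.
\end{enumerate}
\end{theorem}

{\bf Proof Outline.} Privacy is Theorem~\ref{thm:privacy}(iii). Lemma~\ref{lem:info} replaces $T$ by $B(T)$ in the usual bounds on the divergence between environments, which gives the lower bounds. See Appendix~\ref{app:linear}. \hfill$\square$

\section{The Shuffled Model vs.\ the Central Model}\label{sec:sep}

{\bf Main Idea.} The two adversaries see different things. The central adversary knows who played each action, so the server needs about $1/\epsilon$ plays of an arm before it can react to that arm. The shuffled adversary does not know this, but it sees everything the server learns. A trusted server can decode a long secret and reveal only a short function of it, while an untrusted server has to pay for learning the secret.

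\begin{theorem}\label{thm:separation}
\begin{enumerate}
\item[(a)] If $\delta>0$, there is a class on which every private central algorithm has worst-case regret at least $T/4$, while a private batched shuffled protocol has regret $O(\epsilon T\log T+L)$.
\item[(b)] If $T\le\epsilon^{-3/2}$, there is a class on which every private shuffled protocol has worst-case regret at least $T/8$, while an $(\epsilon,0)$-DP central algorithm has regret $O(\epsilon^{-1}\log T)$.
\end{enumerate}
\end{theorem}

{\bf Proof Outline.} In (a), one of about $\epsilon T$ arms is good. In (b), the means of some arms spell a codeword, which determines the good arm. A learner with a small budget cannot tell the codeword from a random string. See Appendix~\ref{app:sep}. \hfill$\square$

\begin{remark}
The ratio is $\tilde\Omega(1/\epsilon)$ in (a) when $T\ge L/\epsilon$, and $\tilde\Omega(1/\sqrt\epsilon)$ in (b) when $T=\lfloor\epsilon^{-3/2}\rfloor$. Measured in clients, the second gap is the largest possible up to logarithms. Repeating each action $m$ times and listening once gives $R(mT,T)\le mR^*(T)$. Take $m=\lceil C(\sqrt{\Lambda/\epsilon}+\Lambda)\rceil$ and suppose $0<\delta\le(mT)^{-4}$. Since $T\ge1/\epsilon$, Theorem~\ref{thm:general}(a) gives $\Rsh(mT)\le CmR^*(T)+1$ for every class.
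\end{remark}

\appendix

\section{Privacy Analysis of Metered Learners (Proof of Theorem~\ref{thm:privacy})}\label{app:privacy}

Let two lists differ in client $u$ of batch $I$, whose table is $x$ or $x'$. Condition on the server's coins and on the earlier batches, which have the same law for both lists. Later batches are a post-processing of the view so far. It therefore suffices to compare the answers $y=(y_t)_{t\in I}$, where $(a_t,\gamma_t)$ is a fixed function of the earlier answers.

Let $\tau$ be the round of client $u$. Write $P_x$, $P_{x'}$ and $P_0$ for the laws when her table is $x$, $x'$ or identically zero. We will use that $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$.

\subsection{Condition (i)}
Give every client an independent $\mathrm{Bernoulli}(\eta)$ coin, and let $\xi_t$ be the coin of client $\pi(t)$. If $\xi_t=1$, she answers with a fair sign. Otherwise she answers at strength $\gamma_t/(1-\eta)\le1$. This implements the query.

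Let $S=\{t:\xi_t=1\}\cup\{\tau\}$, and add $S$ and $(\pi(t))_{t\notin S}$ to the view. The law of this extra information does not depend on the tables, and given it, $\tau$ is uniform on $S$. The conditional probability of $y$ under $P_x$ is
\[
\prod_{t\notin S}\frac12\Big(1+\frac{\gamma_tx_{\pi(t)}(a_t)y_t}{1-\eta}\Big)\cdot2^{-|S|}\cdot\frac1{|S|}\sum_{t\in S}\big(1+\gamma_tx(a_t)y_t\big).
\]
Hence
\begin{equation}\label{eq:ratio}
\frac{dP_x}{dP_0}=1+\frac{D_x}{|S|}\le2,\qquad\text{where }D_x=\sum_{t\in S}\gamma_tx(a_t)y_t .
\end{equation}

Let $D'_x=\sum_{t\in I}\xi_t\gamma_tx(a_t)y_t$, so that $|D_x-D_x'|\le1$. Under $P_0$, given $\pi$ and the past, $\xi_ty_t$ equals each of $\pm1$ with probability $\eta/2$, and is zero otherwise. For $|\lambda|\le1$, the conditional moment generating function of the $t$-th term of $D'_x$ is thus at most $1+\eta(\cosh(\lambda\gamma_t)-1)\le\exp(\eta\lambda^2\gamma_t^2)$. Take $s=\epsilon\eta n/8$ and $\lambda=4\Lambda/s\le1$. The budget gives
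\[
P_0(|D'_x|\ge s)\le2\exp\Big(-\lambda s+\eta\lambda^2\frac{\eta n^2}{512L}\Big)=2e^{-4\Lambda+2\Lambda}=2\delta^2 .
\]
The same holds for $x'$. By the Chernoff bound, $P_0(|S|<\eta n/2)\le e^{-\eta n/8}\le\delta^2$.

Let $G$ be the event that $|S|\ge\eta n/2$ and $|D_x|,|D_{x'}|\le\epsilon\eta n/6$. Since $\epsilon\eta n\ge24$, we have $s+1\le\epsilon\eta n/6$, so $P_0(G^c)\le5\delta^2$. On $G$, the ratios \eqref{eq:ratio} for $x$ and $x'$ both lie in $[1-\epsilon/3,1+\epsilon/3]$. For every event $E$,
\[
P_x(E)\le e^\epsilon P_{x'}(E)+2P_0(G^c)\le e^\epsilon P_{x'}(E)+10\delta^2\le e^\epsilon P_{x'}(E)+\delta,
\]
because $\delta\le1/16$.

\subsection{Conditions (ii) and (iii)}
Fix $y$, which fixes all queries, and let $Z_t=P_0(y\mid\tau=t)$. Given $\pi$, the probability of $y$ under $P_0$ is a product. Client $u$ contributes $\frac12$, and every other client contributes a number in $[\frac14,\frac34]$. Swapping $u$ with another client changes only one of these factors, so $Z_t\le3Z_{t'}$ for all $t,t'$. Therefore
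\[
\Big|\frac{P_x(y)}{P_0(y)}-1\Big|=\frac{|\sum_tZ_t\gamma_tx(a_t)y_t|}{\sum_tZ_t}\le\frac3n\sum_t\gamma_t\le\frac\epsilon3 .
\]
The same holds for $x'$, which proves (ii).

For (iii), if $n\ge64\Lambda/\epsilon$, then $B(n)\le n^2/L$, and (i) holds with $\eta=\frac12$. Otherwise $B(n)\le64\epsilon n$, so $\sum\gamma_t\le\epsilon n/16$ and (ii) holds. \hfill$\square$

\section{Analysis of Arbitrary Randomizers (Proof of Theorem~\ref{thm:converse})}\label{app:converse}

\subsection{Proof of Lemma~\ref{lem:info}}
Let $P,P'$ be laws of the view that differ in the distribution of one client's table. Since $\epsilon\le1$, privacy gives
\begin{equation}\label{eq:dp}
(1-\epsilon)P(E)-\delta\le P'(E)\le(1+2\epsilon)P(E)+\delta .
\end{equation}

For $h\in[0,\frac13]$, let $\PP_h$ be the law of the view when each client of $I$ independently has her table replaced by the all-ones table with probability $h$. The mean reward in the batch becomes $f_h=f+h(1-f)$. Let $\PP_h'$ be the same law, except that one designated client of $I$ always has the all-ones table.

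\emph{Step 1: privacy bounds the slope.} Put
\[
v_t=\frac{z_t(1-f(a_t))}{1+z_tf(a_t)},\qquad S(h)=\sum_{t\in I}\frac{v_t}{1+hv_t}.
\]
We have $1+z_tf_h(a_t)=(1+z_tf(a_t))(1+hv_t)$ and $1+z_t=(1+z_tf(a_t))(1+v_t)$. From $|f|\le\frac12$ we get $-1\le v_t\le3$ and $|v_t|\ge|z_t|/3$. In particular $\frac23\le1+hv_t\le2$.

The round of the designated client is uniform on $I$, and the other clients of $I$ are i.i.d. By \eqref{eq:law},
\begin{equation}\label{eq:score}
\frac{d\PP'_h}{d\PP_h}=\frac1n\sum_{t\in I}\frac{1+z_t}{1+z_tf_h(a_t)}=1+\frac{1-h}{n}\,S(h).
\end{equation}
On the event $S(0)>3\epsilon n$, the ratio for $h=0$ exceeds $1+3\epsilon$. On the event $S(h)<-3\epsilon n$, the ratio is below $1-2\epsilon$. Applying \eqref{eq:dp} to these two events gives
\begin{equation}\label{eq:tails}
\PP_0\big(S(0)>3\epsilon n\big)\le\delta/\epsilon,\qquad\PP_h\big(S(h)<-3\epsilon n\big)\le\delta/\epsilon .
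\end{equation}

\emph{Step 2: both bounds hold for the same view.} Pass from $\PP_0$ to $\PP_h$ one client at a time. Each step replaces a law $P$ by $(1-h)P+hP'$, with $P'$ as in \eqref{eq:dp}. The new probability of an event $E$ is at least $(1-h\epsilon)P(E)-h\delta$. After $n$ steps,
\[
\PP_h(E)\ge(1-h\epsilon)^n\,\PP_0(E)-n\delta .
\]
Choose $h=\min\{\frac13,\Lambda/(6\epsilon n)\}$. If $\delta>0$, then $(1-h\epsilon)^{-n}\le e^{3h\epsilon n/2}\le\delta^{-1/4}$. With \eqref{eq:tails}, this gives
\[
\PP_0\big(S(0)-S(h)>6\epsilon n\big)\le\frac\delta\epsilon+\delta^{3/4}\Big(\frac1\epsilon+n\Big)\le3T\delta^{3/4}\le\frac3{T^2}.
\]
If $\delta=0$, the same steps show that this probability is zero.

\emph{Step 3: concavity.} For every view,
\[
S(0)-S(h)=\sum_{t\in I}\frac{hv_t^2}{1+hv_t}\ge\frac h{18}\sum_{t\in I}z_t^2 .
\]
Outside the exceptional event, $\sum z_t^2\le108\epsilon n/h\le648\max\{\epsilon n,n^2/L\}$. The sum is also at most $n$. \hfill$\square$

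\subsection{The Simulation}
The learner runs the server internally. When the server issues $(a,W)$, the learner plays $a$. It must produce a message with law \eqref{eq:law} for the unknown $\mu=f(a)$. We use the standard decomposition of a centered law into two-point laws. Let $m=\int z_+\,d\bar W=\int z_-\,d\bar W$.

With probability $\bar W(z=0)$, the learner uses strength $0$ and draws the message from $\bar W$ conditioned on $z=0$. Otherwise it draws a pair $(y^+,y^-)$, with $p=z(y^+)>0$ and $q=-z(y^-)>0$, according to the measure
\[
\frac{p+q}{m}\,\bar W(dy^+)\,\bar W(dy^-),
\]
whose total mass is $\bar W(z\ne0)$. It then acts as follows.
\begin{itemize}
\item If $p\ge q$, it uses strength $p$ with probability $2q/(p+q)$, and strength $0$ otherwise. It outputs $y^+$ if it used strength $p$ and the answer is $+1$. In all other cases it outputs $y^-$.
\item If $p<q$, it uses strength $q$ with probability $2p/(p+q)$, and strength $0$ otherwise. It outputs $y^-$ if it used strength $q$ and the answer is $-1$. In all other cases it outputs $y^+$.
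\end{itemize}
In both cases, the output is $y^+$ with probability $q(1+p\mu)/(p+q)$ and $y^-$ with probability $p(1-q\mu)/(p+q)$. Integrating out the other member of the pair gives \eqref{eq:law}. The simulated view thus has exactly the right law. The strength is chosen from $W$ and fresh coins, so a batched protocol gives a batched learner.

\subsection{The Budget}
Condition on the past and on the learner's coins in round $t$. If $\gamma_t>0$, the simulated message has $|z_t|=\gamma_t$ with probability at least $(1-|\mu|)/2\ge\frac14$. So in all cases the conditional expectation of $e^{-z_t^2}$ is at most
\[
1-\tfrac14\big(1-e^{-\gamma_t^2}\big)\le e^{-\gamma_t^2/8}.
\]
It follows that $\E\exp\sum_{t\in I_i}(\gamma_t^2/8-z_t^2)\le1$. By Markov's inequality and Lemma~\ref{lem:info}, with probability at least $1-4/T^2$,
\[
\sum_{t\in I_i}\gamma_t^2\le8\sum_{t\in I_i}z_t^2+16\log T\le5184\,B(n_i)+16\log T .
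\]
If a query would violate this budget, the learner switches permanently to a fixed action and strength $0$. There are at most $T$ batches, so this happens with probability at most $4/T$.

Finally, let $\delta=0$ and let the protocol be batched. Leave the earlier batches unchanged, and give the clients of $I_i$ sign tables with mean zero. As in \eqref{eq:score}, giving one of them the all-ones table multiplies the likelihood by $1+\frac1{n_i}\sum_{t\in I_i}z_t$. By \eqref{eq:dp}, $-\epsilon n_i\le\sum_{t\in I_i}z_t\le2\epsilon n_i$ almost surely. Given the server's coins and the earlier batches, the messages are independent with laws $\bar W_t$. Hence
\[
\sum_{t\in I_i}\operatorname{ess\,sup}z_t\le2\epsilon n_i,\qquad\sum_{t\in I_i}\operatorname{ess\,sup}(-z_t)\le\epsilon n_i .
\]
All these suprema are nonnegative, since $z_t$ is centered. The simulation has $\gamma_t\le\operatorname{ess\,sup}|z_t|$, so $\sum_{t\in I_i}\gamma_t\le3\epsilon n_i$ almost surely. Enforcing this budget as well changes nothing outside a null event. \hfill$\square$

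\section{Regret and Privacy Analysis for General Classes (Proof of Theorem~\ref{thm:general})}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:amp}}
Nacu and Peres~\cite[Thm.~1]{np} give a procedure that turns i.i.d.\ $\mathrm{Bernoulli}(p)$ bits, for unknown $p\le0.45$, into one $\mathrm{Bernoulli}(2p)$ bit. The number $N$ of bits it reads has an exponential tail. The tail bound is uniform over $p\in[1/16,0.45]$. Indeed,
\[
\Pr\nolimits_{p'}(N>k)\le\max\Big\{\frac{p'}p,\frac{1-p'}{1-p}\Big\}^k\Pr\nolimits_p(N>k),
\]
so a bound at $p$ extends to a neighborhood of $p$, and the interval is compact.

A sign with mean $\mu$ is a bit with $p=(1+\mu)/2\in[\frac14,\frac34]$. We can multiply the success probability by a known number in $[0,1]$, and we can complement a bit. Multiply by $\frac35$ and double, which gives $\frac65p$. Then complement, multiply by $\frac58$, double, and complement again. The result has success probability $1-\frac54(1-\frac65p)=\frac32p-\frac14$, so as a sign it has mean $\frac32\mu$. Both doublings have inputs in $[1/16,0.45]$.

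If more than $Ck$ signs are read, then either the outer doubling uses more than $k$ inputs, or the first $k$ inner doublings use more than $Ck$ signs. For large $C$, both probabilities are exponentially small in $k$, uniformly in $\mu$. A small enough $\lambda_0$ therefore gives $\E e^{\lambda_0N}\le2$. \hfill$\square$

\subsection{Upper Bounds}
Consider Algorithm~\ref{alg:wrap} without the safeguard and with unlimited clients, and let it serve $T$ requests $(a_s,\gamma_s)$. Given the past, the sign returned for request $s$ has mean
\[
(1+\kappa/2)(1-\eta)\gamma_sf(a_s)=\gamma_sf(a_s).
\]
So $\Alg$ runs with exactly its own law. Let $N_s\ge1$ be the number of clients used for request $s$. Given the past and the request, Lemma~\ref{lem:amp} and $\kappa\le3\eta$ give $\E N_s\le1+3\eta/\lambda_0$ and $\E e^{\lambda_0N_s}\le2$. The first $T$ clients are among those used, and all gaps are nonnegative. Their regret is therefore at most
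\begin{equation}\label{eq:wrap}
\E\sum_{s\le T}N_s\big(\sup f-f(a_s)\big)\le(1+3\eta/\lambda_0)\cdot(\text{regret of }\Alg).
\end{equation}

\emph{Part (a).} Use one batch, and let $\Alg$ have budget $B_0=\lambda_0\eta T^2/(1024L)$. The safeguard enforces Theorem~\ref{thm:privacy}(i) for arbitrary tables, so the protocol is private. By Jensen's inequality, $e^{\lambda_0\gamma_s^2N_s}$ has conditional expectation at most $2^{\gamma_s^2}$. Thus $\E\exp(\lambda_0\sum_s\gamma_s^2N_s)\le e^{B_0}$. The safeguard can be triggered only if $\lambda_0\sum_s\gamma_s^2N_s>2B_0$, which has probability at most $e^{-B_0}$. For large $C$, the hypothesis $T\ge C\Lambda/(\eta\epsilon)$ gives $B_0\ge\Lambda\ge\log T$. Gaps are at most one, so the safeguard adds at most one to \eqref{eq:wrap}.

\emph{Part (b).} Regard $\Alg$ as a metered learner with all strengths equal to one. With $\eta=512L/n$, we have $n_i\ge32\Lambda/(\eta\epsilon)$ and $\eta n_i^2/(512L)\ge n_i$. So Theorem~\ref{thm:privacy}(i) applies and the safeguard is never triggered. The claim is then \eqref{eq:wrap}.

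\emph{Part (c).} Take a batched metered learner with $b=1/256$, and halve all its strengths. The result is private by Theorem~\ref{thm:privacy}(i) with $\eta=\frac12$, or by Theorem~\ref{thm:privacy}(ii) if $\delta=0$. In an environment with mean $f$, it behaves as the original learner does for $f/2\in\cF$. The gaps of $f$ are twice those of $f/2$.

\subsection{Lower Bounds}
The regret of a metered learner depends only on $f$. The learner of Theorem~\ref{thm:converse} therefore has worst-case regret at most that of the protocol plus $T\cdot4/T=4$. For (a), first pass to one batch by Remark~\ref{rem:one}, and then bound the budget by Remark~\ref{rem:match}. For (c), keep the given batches, and use Remark~\ref{rem:match} or the last statement of Theorem~\ref{thm:converse}. The inequality $R^*(T)\le\Rsh(T)$ holds because a non-private learner can apply the randomizers itself. \hfill$\square$

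\section{Regret and Privacy Analysis for Linear Bandits (Proof of Theorem~\ref{thm:linear})}\label{app:linear}

\subsection{Upper Bounds}
In Algorithm~\ref{alg:lin}, $|J_i|\le q_i+d^2\le2q_i\le B(2^i)/512$, so Theorem~\ref{thm:privacy}(iii) gives privacy.

Given the earlier batches, for $a\in\cA_i$,
\[
\langle a,\hat\theta_i-\theta_*\rangle=\sum_{t\in J_i}(a^\top V_i^{-1}a_t)\big(2y_t-\langle a_t,\theta_*\rangle\big).
\]
The second factors are independent and centered, and each lies in an interval of length $4$. The squares of the first factors sum to $a^\top V_i^{-1}a\le d/q_i$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ all these errors are at most $w_i$ in absolute value. On this event the best action of $\cA_1$ is never eliminated, and every action that survives an elimination in batch $i$ is within $4w_i$ of it.

Note that $B(2n)\le4B(n)$. If batch $i-1$ performed an elimination, then $q_{i-1}\ge B(2^i)/8192$. All actions of batch $i$ are then within $Cd\sqrt{\log T/B(2^i)}$ of the best action of $\cA_1$. Otherwise $B(2^i)\le4096d^2$, and the same bound holds because gaps are at most $2$. The net and the failure event add at most $3$ to the regret. Since
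\[
\frac{2^i}{\sqrt{B(2^i)}}\le2^{i/2}+\min\big\{2^{i/2}/\sqrt\epsilon,\ \sqrt L\big\},
\]
summing over the batches, which have $2^i\le T+1$, proves (a).

For the upper bound in (c), let $q=\lfloor B(T)/512\rfloor$. If $q<K$, the trivial bound $T$ is $O(\sqrt K\Phi)$. Otherwise use one batch, and run $q$ steps of MOSS, whose regret for bounded rewards is $O(\sqrt{Kq})$~\cite{moss}. Play each of its actions $\lceil T/q\rceil$ times, once at strength $\frac12$ and otherwise at strength $0$, and stop at round $T$. This is private by Theorem~\ref{thm:privacy}(iii). The regret is $O((T/q)\sqrt{Kq})=O(\sqrt K\Phi)$.

\subsection{Lower Bounds}
By Remark~\ref{rem:one} we assume one batch. From now on, $\PP_f$ denotes the law of the view in the sign environment of $f$, and $\bar B=650B(T)$.

\begin{lemma}\label{lem:kl}
For all $f,f':\cA\to[-\frac12,\frac12]$,
\[
\KL(\PP_f\|\PP_{f'})\le4\,\E_f\sum_tz_t^2\big(f(a_t)-f'(a_t)\big)^2\qquad\text{and}\qquad\E_f\sum_tz_t^2\le\bar B .
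\]
\end{lemma}
\begin{proof}
The divergence between the laws \eqref{eq:law} for $\mu$ and $\mu'$ is at most their $\chi^2$ divergence, which is
\[
(\mu-\mu')^2\int\frac{z^2}{1+\mu'z}\,d\bar W\le4(\mu-\mu')^2\int z^2(1+\mu z)\,d\bar W .
\]
The chain rule gives the first claim. By Lemma~\ref{lem:info}, the second expectation is at most $648B(T)+3/T$, and $B(T)\ge1$.
\end{proof}

For (b), let $\theta_*=\Delta\sigma/\sqrt d$, with $\sigma$ uniform on $\{\pm1\}^d$ and $\Delta=\min\{\frac12,d/(6\sqrt{\bar B})\}$. Flipping one coordinate of $\sigma$ changes every mean by $2\Delta/d$. The two views then have divergence at most $16\Delta^2\bar B/d^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. So each coordinate of each $a_t$ has the wrong sign with probability at least $\frac14$. A wrong sign costs $2\Delta/d$, and the average regret is at least $T\Delta/2$.

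For (c), let $f_j$ equal $\Delta=\min\{\frac12,\sqrt{K/(32\bar B)}\}$ on arm $j$ and zero elsewhere, and let $f_0=0$. Lemma~\ref{lem:kl} gives $\sum_j\KL(\PP_{f_0}\|\PP_{f_j})\le4\Delta^2\bar B$. By Pinsker's and Jensen's inequalities, the average of $\TV(\PP_{f_0},\PP_{f_j})$ over $j$ is at most $\frac14$. On average over $j$, the expected fraction of rounds on arm $j$ under $f_j$ is then at most $\frac1K+\frac14\le\frac34$. The average regret is at least $T\Delta/4$. \hfill$\square$

\section{Analysis of the Two Separations (Proof of Theorem~\ref{thm:separation})}\label{app:sep}

\subsection{The Shuffler Can Be Better}
Take $K=\lceil16\epsilon T\rceil$ arms. Let $f_j$ equal $\frac12$ on arm $j$ and zero elsewhere, let $\cF=\{f_1,\dots,f_K\}$, and let $f_0=0$.

\emph{Shuffled model.} Let $n=\lceil C(K\log T+L)\rceil$, so that $B(n)=n$. If $n\ge T$, the bound is trivial. Otherwise use a first batch of size $n$, with $\lfloor n/(512K)\rfloor$ queries of strength $\frac12$ to each arm. After it, play the arm with the largest average answer. All other queries have strength $0$. This is private by Theorem~\ref{thm:privacy}(iii). By Hoeffding's inequality, the chosen arm is correct with probability at least $1-1/T$. The regret is at most $n+1$.

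\emph{Central model.} We use sign environments. Choose an arm $j$ that is played at most $T/K$ times in expectation under $f_0$. Let $H_t$ be the law of the actions when clients $1,\dots,t$ follow $f_0$ and the others follow $f_j$. The laws $H_{t-1}$ and $H_t$ agree on $\{a_t\ne j\}$, and the law of $a_t$ under $H_t$ is its law under $f_0$. By \eqref{eq:dp}, applied to $E\cap\{a_t=j\}$,
\[
H_{t-1}(E)-H_t(E)\le2\epsilon\Pr\nolimits_{f_0}(a_t=j)+\delta .
\]
Summing over $t$ gives $\TV(H_0,H_T)\le2\epsilon T/K+T\delta\le\frac14$. Under $f_j$, the expected fraction of rounds on arm $j$ is thus at most $\frac1K+\frac14\le\frac12$. The regret is at least $T/4$.

\subsection{The Trusted Server Can Be Better}
Let $k=\lceil C_1\epsilon^{-1}\log T\rceil$ for a large universal constant $C_1$, and let $\beta=10^{-4}$.

\emph{The class.} There are sets $\cC_1,\dots,\cC_k\subseteq\{\pm1\}^k$, disjoint and each of size $\lceil e^{3\beta k}\rceil$, with two properties.
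\begin{enumerate}
\item Any two distinct words $\sigma,\sigma'$ in their union satisfy $\langle\sigma,\sigma'\rangle\le k/2$.
\item For each $j$ and each halfspace, the fraction of $\cC_j$ in the halfspace differs from the fraction of the cube in it by at most $e^{-\beta k}$.
\end{enumerate}
To see this, draw all words independently and uniformly. By Hoeffding's inequality, a given pair has inner product above $k/2$ with probability at most $e^{-k/8}$. A given $j$ and halfspace violate the second property with probability at most $2\exp(-2e^{\beta k})$. By Sauer's lemma, halfspaces cut out at most $2^{(k+1)^2}$ subsets of the cube. A union bound succeeds for large $k$.

There are $k$ \emph{probe} arms and $k$ \emph{prize} arms. The function $f_{j,\sigma}$ equals $\sigma_i/4$ on probe $i$, equals $\frac12$ on prize $j$, and is zero on the other prizes. Let $\cF=\{f_{j,\sigma}:j\in[k],\ \sigma\in\cC_j\}$.

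\emph{Central model.} If $k\ge T$, the bound is trivial. Otherwise play each probe once, obtaining $r\in[-1,1]^k$. Let $s_j=\max_{\sigma'\in\cC_j}\langle\sigma',r\rangle$. Choose $j$ with probability proportional to $e^{\epsilon s_j/4}$, and play prize $j$ from then on. One client changes each score by at most $2$, so this exponential mechanism~\cite{mt} is $(\epsilon,0)$-DP.

Under $f_{j,\sigma}$, each $\langle\sigma',r\rangle$ is within $k/32$ of $\langle\sigma',\sigma\rangle/4$, except with probability $2e^{-k/2048}$. Since $3\beta<1/2048$, this holds for all words at once with probability at least $1-1/T$. In that case $s_j\ge7k/32$, and all other scores are at most $5k/32$. The mechanism then errs with probability at most $ke^{-\epsilon k/64}\le1/T$. The regret is at most $k+2$.

\emph{Shuffled model.} Assume one batch, as in Lemma~\ref{lem:kl}. Since $1\le\epsilon T\le\epsilon^{-1/2}$, we have $\bar B\le650/\epsilon$. So $\bar B/k$ is as small as we wish when $C_1$ is large.

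Let $P_j$ be the law of the view in the sign environment of $f_{j,\sigma}$, with $\sigma$ uniform on $\cC_j$. Let $Q_j$ be the same law with $\sigma$ uniform on the whole cube. Define $Q_0$ in the same way, with all prizes zero. By convexity and Lemma~\ref{lem:kl}, $\sum_j\KL(Q_0\|Q_j)\le\bar B$. Hence
\begin{equation}\label{eq:prize}
\frac1k\sum_j\TV(Q_0,Q_j)\le\sqrt{\frac{\bar B}{2k}}\le\frac18 .
\end{equation}

Now fix $j$. For a given view, let $\rho(\sigma)=d\PP_{f_{j,\sigma}}/dQ_j$, whose average over the cube is one. By \eqref{eq:law}, $\rho$ is a product of positive functions of single coordinates. So $\log\rho$ is affine on the cube, and each set $\{\rho>s\}$ is cut out by a halfspace. Integrate the second property over $s\in[0,M]$, where $M=e^{\beta k/2}$. This gives
\[
\frac{dP_j}{dQ_j}\ \ge\ \E_{\sigma\in\cC_j}\min\{\rho,M\}\ \ge\ 1-\E_{\sigma\in\{\pm1\}^k}\big[\rho\,\mathbf 1\{\rho>M\}\big]-e^{-\beta k/2}.
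\]
Therefore $\TV(P_j,Q_j)\le\Pr(\rho(\sigma)>M)+e^{-\beta k/2}$, where $\sigma$ is uniform on the cube and the view is drawn from $\PP_{f_{j,\sigma}}$.

Under this joint law, $\E\log\rho(\sigma)$ is the mutual information between $\sigma$ and the view. It is at most $\E_\sigma\KL(\PP_{f_{j,\sigma}}\|\PP_{f_{j,0}})$, where $f_{j,0}$ has all probes zero. By Lemma~\ref{lem:kl}, this is at most $\bar B/4$. The negative part of $\log\rho(\sigma)$ has expectation at most one, since $\rho\log(1/\rho)\le1$. Markov's inequality gives
\[
\TV(P_j,Q_j)\le\frac{\bar B/4+1}{\beta k/2}+e^{-\beta k/2}\le\frac18 .
\]

Combine this with \eqref{eq:prize}. On average over $j$, the expected fraction of rounds on prize $j$ under $P_j$ is at most $\frac1k+\frac14\le\frac12$. Every other arm has gap at least $\frac14$, so the regret is at least $T/8$ for some member of $\cF$. \hfill$\square$

\end{document}
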